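# MULTIPLIERS VERSUS BRANCHING IN CERTIFYING B-STATIONARITY OF MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** B-stationarity of a feasible point of a mathematical program with equilibrium constraints (MPEC) is commonly certified in one of two ways. Decomposition methods inspect the signs of multipliers, relying on the MPEC-LICQ. Methods that avoid this assumption usually apply branch-and-bound to the linearized problem. We compare the two without any constraint qualification, in terms of the dimension $k$ of the set of complementarity multipliers. We show that a point is B-stationary, in the linearized sense, if and only if some list of at most $\binom{2k}{k}$ multipliers contains a KKT multiplier for every adjacent piece, whatever the size of the problem. Branching has no such singly exponential bound. We construct linear programs with complementarity constraints, having $k$ equations and $2^{\Theta(k)}$ variables, on which every tree that branches on complementarity constraints and prunes by the linear relaxation, without cuts, has $2^{\Omega((k/\log k)^{3/2})}$ leaves. Trees with at most $2^{k^2}$ leaves exist at every B-stationary point. On our examples a multiplier certificate can be computed in polynomial time, whereas every branching rule takes superpolynomial time.

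**Key words.** mathematical program with equilibrium constraints, complementarity constraints, B-stationarity, decomposition method, branch-and-bound, Helly's theorem

**AMS subject classifications.** 90C33, 90C57, 90C60, 52A35

## 1. Introduction

Our subject is the mathematical program with equilibrium constraints (MPEC)

$$
\begin{aligned}
&\min_{x\in\mathbb R^n} && f(x)\\
&\text{subject to} && \min_{1\le j\le \ell}\{p_{ij}(x)\}=0,\quad i=1,\dots,m_p,\\
& && g(x)\le 0,\qquad h(x)=0,
\end{aligned}
\tag{1.1}
$$

in which all functions are continuously differentiable. Near a feasible point $\bar x$ the problem splits into ordinary nonlinear programs, its *pieces*. A piece is obtained by choosing, for each $i$, one function $p_{ij}$ that vanishes at $\bar x$, fixing it at zero, and requiring the others to be nonnegative.

We call $\bar x$ *B-stationary* if it is a Karush–Kuhn–Tucker (KKT) point of each of these pieces. Equivalently, the linearization of (1.1) at $\bar x$, which is a linear program with equilibrium constraints (LPEC), has no feasible descent direction [20]. When the constraint functions are affine, every local minimizer is B-stationary.

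Exponentially many pieces may meet at $\bar x$. Giallombardo and Ralph [7] organize their study of decomposition methods around the resulting difficulty: a method must either choose a piece that gives descent or prove that there is none. Under the MPEC linear independence constraint qualification (MPEC-LICQ), the signs of a single multiplier settle the matter. Without it a single multiplier may not be enough, and recent methods turn to branch-and-bound on the LPEC [18].

We ask whether the signs of a few multipliers still suffice when the MPEC-LICQ fails, and whether branching can do as well. The first answer is yes and the second is no.

**1.1. Development of the paper.** Let $k$ be the dimension of the set of multipliers at $\bar x$, keeping only the components for complementarity constraints with two or more active functions. This number is at most the rank deficiency of the active gradients. Thus $k=0$ under the MPEC-LICQ, and $k\le d$ if the MPEC-LICQ holds after $d$ constraints are deleted. Our main results are as follows.

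- *Multipliers* (Theorem 2.6). The point $\bar x$ is B-stationary if and only if there is a list of at most $\binom{2k}{k}\le 4^k$ multipliers that contains a KKT multiplier for every adjacent piece.

- *Branching* (Theorems 3.1 and 4.3). Consider trees that branch on complementarity constraints and prune by the linear relaxation, without cuts. At a B-stationary point some such tree has at most $2^{k^2}$ leaves. There are LPECs with $k$ equations and $2^{\Theta(k)}$ variables for which every such tree has $2^{\Omega((k/\log k)^{3/2})}$ leaves.

For $k=0$ the first result is the classical equivalence of B-stationarity and strong stationarity. Section 2 proves it and draws three consequences: a bound on the number of pieces examined by a dual-based selection rule, a way to compute the list, and a certificate of global optimality for LPECs.

Section 3 gives the upper bound for branching, and section 4 the lower bound. One might expect each useful branching to remove a degree of freedom from the multiplier, so that $2^k$ leaves would always suffice. We show instead that degrees of freedom can be used repeatedly. Up to logarithmic factors, one stage of our construction forces $k$ branchings but uses up only $\sqrt k$ dimensions. Hence $\sqrt k$ stages fit into $k$ equations.

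Together the results separate the two approaches (Corollary 4.4). On an explicit family of LPECs, multipliers certify B-stationarity in polynomial time and branch-and-bound without cuts does not, however the branching variables are chosen.

**1.2. Brief literature review.** The role of the MPEC-LICQ is established in [16, 20]. Dual-based selection of pieces appears in [5, 7, 21]. Methods based on solving LPECs are given in [14, 18], and random sampling of pieces is analyzed in [11]. The logical Benders method of [10] accumulates dual solutions until their sign patterns account for all pieces. Our certificates are of that kind.

Without the MPEC-LICQ, B-stationarity can be characterized by one multiplier per critical direction [6] or one M-stationary multiplier per piece [9, 23]. We know of no published bound for $k>0$ on the number of multipliers needed that is independent of the size of the problem. Our proof uses the stationarity condition of Harder [9] and the counting idea of Clarkson [2]. For $\ell=2$, the existence of one multiplier with negative components in at most $k$ complementarity constraints also follows from the colorful Helly theorem of Kalai and Meshulam [13]. We need such a multiplier for every piece.

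Lower bounds for branch-and-bound that are exponential in the number of variables are well known in integer programming [3, 12]. The issue here is different: we want a bound that is more than exponential in $k$, the parameter that controls the number of multipliers. We use the game of Pudlák and Impagliazzo [19] and a variant of the pointer function of Göös, Pitassi and Watson [8]. The new ingredient is Lemma 4.2, which makes successive copies of this function share their equations.

## 2. Multiplier certificates for B-stationarity

**2.1. First-order stationarity conditions.** Fix a feasible point $\bar x$ of (1.1). Following [7], put

$$
A_i=\{j: p_{ij}(\bar x)=0\},\qquad M=\{i:|A_i|\ge2\},
$$

and let $A=\{(i,j): i\in M,\ j\in A_i\}$. For $i\in M$ we call $\{i\}\times A_i$ a *block*. A *selection* is a set $\sigma\subseteq A$ with exactly one index $(i,\sigma(i))$ in each block. It describes the piece in which these functions, and the unique active function of each constraint $i\notin M$, are fixed at zero. A *partial selection* has at most one index in each block.

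Let $\Xi\subseteq\mathbb R^A$ be the projection onto the components in $A$ of the set of $(\lambda,\mu,\xi)$ satisfying

$$
\begin{gathered}
\nabla f(\bar x)+\nabla g(\bar x)\lambda+\nabla h(\bar x)\mu-\sum_{i,j}\xi_{ij}\nabla p_{ij}(\bar x)=0,\\
\lambda\ge0,\qquad g(\bar x)^\top\lambda=0,\qquad p_{ij}(\bar x)\xi_{ij}=0\quad\forall(i,j).
\end{gathered}
$$

We refer to elements of the polyhedron $\Xi$ as *multipliers*. If $\Xi$ is empty, then $\bar x$ is stationary for no piece. We therefore assume that $\Xi\ne\emptyset$ and define

$$
k=\dim\Xi,\qquad N(\xi)=\{a\in A:\xi_a<0\}.
$$

**Definition 2.1.** A vector $\xi\in\mathbb R^A$ *covers* a partial selection $F$ if $N(\xi)\subseteq F$. A set covers $F$ if one of its elements does. A *multiplier certificate* is a finite subset of $\Xi$ that covers every selection.

A multiplier covers $\sigma$ exactly when it extends to a KKT multiplier of that piece. Hence $\bar x$ is B-stationary if and only if $\Xi$ covers every selection.

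**Lemma 2.2.** *If $\Xi$ does not cover the partial selection $F$, then there is a set $H\subseteq A\setminus F$ with $|H|\le k+1$ that meets $N(\xi)$ for every $\xi\in\Xi$.*

*Proof.* The convex sets $\{\xi\in\Xi:\xi_a\ge0\}$, $a\in A\setminus F$, lie in an affine space of dimension $k$ and have no common point. By Helly's theorem, some $k+1$ or fewer of them have no common point. ∎

**2.2. Multipliers with few negative components.** The next two results are geometric and apply to any finite family of blocks. For blocks of size two, the condition in the first is due to Harder [9]; see also [23]. We give a fixed-point proof for blocks of any size.

**Lemma 2.3.** *Let $Q\subseteq\mathbb R^A$ be a compact convex set that covers every selection, and let $\sigma$ be a selection. There is $\xi\in Q$ such that, for each $i\in M$,*

$$
\xi_{ij}\ge0\quad\forall j\in A_i\qquad\text{or}\qquad \xi_{ij}=0\quad\forall j\in A_i\setminus\{\sigma(i)\}.
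\tag{2.1}
$$

*Proof.* For each selection $\tau$ choose $\xi^\tau\in Q$ covering it. Let $\Delta$ be the set of $t\in\mathbb R^A_+$ with $\sum_j t_{ij}=1$ for all $i\in M$, and define

$$
\xi(t)=\sum_\tau\Big(\prod_{i\in M}t_{i\tau(i)}\Big)\xi^\tau\in Q .
$$

If $t_{ij}=0$, only selections with $\tau(i)\ne j$ contribute. Thus

$$
t_{ij}=0\quad\Longrightarrow\quad \xi_{ij}(t)\ge0. \tag{2.2}
$$

Given $\epsilon>0$, put $\omega_{ij}=\epsilon$ if $j=\sigma(i)$ and $\omega_{ij}=1$ otherwise. Apply Brouwer's theorem to the map sending $t$ to the Euclidean projection of $(t_a+\omega_a\xi_a(t))_{a\in A}$ onto $\Delta$. A fixed point $t$ satisfies

$$
\sum_{a\in A}\omega_a\xi_a(t)(t'_a-t_a)\le0\qquad\forall t'\in\Delta .
$$

So $t_{ij}>0$ implies that $\omega_{ij}\xi_{ij}(t)$ equals $\theta_i=\max_{j'}\omega_{ij'}\xi_{ij'}(t)$.

If $\theta_i\ge0$, this and (2.2) show that all components of $\xi(t)$ in block $i$ are nonnegative. If $\theta_i<0$, they are all negative. Then every $t_{ij}$ is positive by (2.2), and hence $\xi_{ij}(t)=\epsilon\,\xi_{i\sigma(i)}(t)$ for $j\ne\sigma(i)$. Since $Q$ is compact, these vectors $\xi(t)$ have an accumulation point as $\epsilon\downarrow0$, and it satisfies (2.1). ∎

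**Proposition 2.4.** *Let $Q\subseteq\mathbb R^A$ be a convex set of dimension at most $k$ that covers every selection. Then each selection $\sigma$ is covered by some $\xi\in Q$ with*

$$
\sum_{i:\ \xi_{i\sigma(i)}<0}\big(|A_i|-1\big)\le k. \tag{2.3}
$$

*In particular, $|N(\xi)|\le k$.*

*Proof.* Replacing $Q$ by the convex hull of one covering point per selection, we may assume that it is a polytope.

Let $Z\subseteq A$ have $k+1$ elements. The projection of $Q$ onto $\mathbb R^Z$ has measure zero. Therefore, for almost every $e\in\mathbb R^A$, no point of $Q+e$ vanishes on $Z$. As there are finitely many sets $Z$, we can choose $e^\nu\ge0$ with $e^\nu\to0$ such that each point of $Q+e^\nu$ has at most $k$ zero components.

The set $Q+e^\nu$ covers every selection. Lemma 2.3 gives $\xi^\nu\in Q+e^\nu$ satisfying (2.1), so $\xi^\nu$ covers $\sigma$. A block $i$ in which $\xi^\nu$ has a negative component contains $|A_i|-1$ of its zeros. Hence $\xi^\nu$ satisfies (2.3).

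Pass to a subsequence converging to $\xi\in Q$. Then $N(\xi)\subseteq N(\xi^\nu)$ for large $\nu$, and the claim follows. ∎

**2.3. The number of multipliers.** Proposition 2.4 alone leaves about $|A|^k$ possible sign patterns. To remove the dependence on $|A|$, call $\xi\in\Xi$ *reduced* if it has least Euclidean norm in

$$
\{\eta\in\Xi: N(\eta)\subseteq N(\xi)\}.
$$

Let $\mathcal R$ be the set of reduced multipliers with at most $k$ negative components.

We use the skew form of Bollobás' inequality [4]. Suppose $N_1,\dots,N_p$ and $B_1,\dots,B_p$ are sets of size at most $k$, with $N_t\cap B_t=\emptyset$ for all $t$ and $N_s\cap B_t\ne\emptyset$ whenever $s<t$. Then $p\le\binom{2k}{k}$.

**Lemma 2.5.** *For each reduced multiplier $\xi$ there is a set $B(\xi)\subseteq A\setminus N(\xi)$, of size at most $k$, such that $\xi$ is the unique point of least norm in*

$$
\{\eta\in\Xi:\eta_a\ge0\ \ \forall a\in B(\xi)\}. \tag{2.4}
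$$

*Moreover, $|\mathcal R|\le\binom{2k}{k}$.*

*Proof.* Consider the convex sets $\{\eta\in\Xi:\|\eta\|<\|\xi\|\}$ and $\{\eta\in\Xi:\eta_a\ge0\}$, $a\notin N(\xi)$. They have no common point, so by Helly's theorem neither does some subfamily of at most $k+1$ sets. This subfamily includes the first set, because all the others contain $\xi$. Let $B(\xi)$ index its remaining members. Then $\xi$ has least norm in (2.4), and it is the only such point by strict convexity.

Now take distinct $\xi^1,\dots,\xi^p\in\mathcal R$ in order of nondecreasing norm. If $s<t$ and $N(\xi^s)\cap B(\xi^t)=\emptyset$, then $\xi^s$ lies in the set (2.4) for $\xi^t$, contradicting uniqueness. The skew inequality gives $p\le\binom{2k}{k}$. ∎

**Theorem 2.6.** *Let $\bar x$ be feasible for (1.1), with $\Xi\neq\emptyset$ and $k=\dim\Xi$. The following are equivalent.*

(i) *$\bar x$ is B-stationary.*

(ii) *$\mathcal R$ covers every selection.*

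(iii) *There is a multiplier certificate with at most $\binom{2k}{k}$ elements, each having at most $k$ negative components.*

*Proof.* Assume (i) and fix a selection $\sigma$. Among the multipliers covering $\sigma$, consider those with the fewest negative components. They form a finite union of closed polyhedra, so one of them, $\xi$, has least norm. Proposition 2.4 gives $|N(\xi)|\le k$. Any $\eta\in\Xi$ with $N(\eta)\subseteq N(\xi)$ belongs to the same union, so $\xi$ is reduced. This proves (ii).

Lemma 2.5 shows that (ii) implies (iii), and (iii) implies (i) by definition. ∎

**Example 2.7.** Exponential growth in $k$ is unavoidable. Minimize $-\sum_{i=1}^k(z_{i1}+z_{i2})$ subject to $z_{i1}=z_{i2}$ and $\min\{z_{i1},z_{i2}\}=0$ for $i=1,\dots,k$. At the origin,

$$
\Xi=\{\xi:\xi_{i1}+\xi_{i2}=-2\ \ \forall i\}.
$$

Every multiplier has a negative component in each block and so covers at most one selection. A certificate needs $2^k$ multipliers.

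**2.4. Dual-based selection of pieces.** The proof of Theorem 2.6 suggests a procedure in which the next piece is chosen from the signs of the multipliers already found.

**Algorithm 2.8.**

1. *Set $\Pi:=\emptyset$.*
2. *If $\Pi$ covers every selection then STOP: $\bar x$ is B-stationary. Else choose any selection $\sigma$ that $\Pi$ does not cover.*
3. *If no multiplier with at most $k$ negative components covers $\sigma$ then STOP: $\bar x$ is not B-stationary.*
4. *Among the multipliers that cover $\sigma$ with the fewest negative components, add one of least norm to $\Pi$. Return to 2.*

**Corollary 2.9.** *Whatever choices are made in step 2, Algorithm 2.8 stops with the correct answer after examining at most $\binom{2k}{k}+1$ pieces.*

*Proof.* The stop in step 2 is correct by definition, and the stop in step 3 by Proposition 2.4. Each execution of step 4 adds a new element of $\mathcal R$ to $\Pi$. ∎

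Corollary 2.9 counts pieces only, and the steps of the algorithm are themselves combinatorial problems. The next result bounds the total work by computing $\mathcal R$ in a different way.

**Proposition 2.10.** *Suppose $\nabla f(\bar x)$ and the active gradients are rational, with encoding length $L$. In deterministic time $4^{k+o(k)}\operatorname{poly}(L)$ one can find either a piece for which $\bar x$ is not stationary or a multiplier certificate with at most $\binom{2k}{k}$ elements.*

*Proof.* The number $k$ can be found in polynomial time by linear programming [22]. By [17] we can construct a family $\mathcal U$ of at most $4^{k+o(k)}\operatorname{poly}(L)$ subsets of $A$, in time of the same order, with the following property. For any disjoint $B,V\subseteq A$ with $|B|+|V|\le2k+2$, some $U\in\mathcal U$ contains $B$ and avoids $V$.

For each $U\in\mathcal U$, form a selection $\sigma_U$ by choosing in each block an index outside $U$ if there is one, and any index otherwise. Test each of these pieces by linear programming.

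Suppose some selection $\sigma$ is not covered by $\Xi$. Take $H$ from Lemma 2.2 with $F=\sigma$, and let $V$ consist of the indices of $\sigma$ in blocks meeting $H$. Some $U$ contains $H$ and avoids $V$. Then $\sigma_U\cap H=\emptyset$, so $\sigma_U$ is not covered either. Thus we find a nonstationary piece whenever there is one.

Otherwise $\mathcal R$ is a certificate. For each $U\in\mathcal U$, minimize $\|\xi\|^2$ over $\xi\in\Xi$ with $\xi_a\ge0$ for $a\in U$. This convex quadratic program is solvable in polynomial time [15], and its solution, if it is feasible, is reduced. Each $\xi\in\mathcal R$ is the solution for any $U$ that contains $B(\xi)$ and avoids $N(\xi)$. Keeping the solutions with at most $k$ negative components therefore gives $\mathcal R$. ∎

For an LPEC, Theorem 2.6 also bounds the number of dual solutions needed to prove global optimality.

**Corollary 2.11.** *Consider minimizing $c^\top z$ subject to $Wz=b$, $z\ge0$, and complementarity of disjoint pairs of variables, where $W$ has $d$ rows. Suppose the problem is feasible and its linear relaxation is bounded below. Let $v^*$ be its optimal value. There is a list of at most $\binom{2d}{d}$ vectors $y$ with $b^\top y\ge v^*$ that contains a dual feasible solution for the linear program on every piece.*

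*Proof.* Consider minimizing $c^\top z-v^*\tau$ subject to $Wz=\tau b$, $(z,\tau)\ge0$, and the same complementarity constraints. No feasible point has negative value: for $\tau>0$ this follows from the definition of $v^*$, and for $\tau=0$ from boundedness of the relaxation. So the origin is B-stationary, and $k\le d$.

The KKT conditions of a piece at the origin say that $b^\top y\ge v^*$ and that $c-W^\top y$ is nonnegative on the variables not fixed at zero. Apply Theorem 2.6. ∎

## 3. Branching on complementarity constraints

A *node* of branch-and-bound for the LPEC at $\bar x$ is a partial selection $F$. Its *relaxation* minimizes $\nabla f(\bar x)^\top u$ subject to the linearized active constraints, with $\nabla p_a(\bar x)^\top u=0$ for $a\in F$ and $\nabla p_a(\bar x)^\top u\ge0$ for $a\in A\setminus F$. The node is *closed* if the optimal value is zero. By Farkas' lemma,

$$
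F\text{ is closed}\quad\Longleftrightarrow\quad \Xi\text{ covers }F. \tag{3.1}
$$

To *branch* at $F$ is to choose a block disjoint from $F$ and create a child $F\cup\{a\}$ for each index $a$ in it. A *branching certificate* is a tree grown in this way from $F=\emptyset$, all of whose leaves are closed. It exists if and only if $\bar x$ is B-stationary.

At a B-stationary point, every completed run of branch-and-bound on these relaxations produces such a tree. Descent directions can be scaled, so adding a trust region does not change which nodes are closed. For the same reason, the model includes branching on the binary variables of the usual big-$M$ formulation of this LPEC. It does not include cutting planes, or reuse at one node of information learned at another.

**3.1. An upper bound.** Branching certificates, too, can be bounded independently of the size of the problem.

**Theorem 3.1.** *A B-stationary point has a branching certificate of depth at most $k^2$ with at most $2^{k^2}$ leaves.*

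*Proof.* We grow the tree in rounds. Let $F$ be a leaf that is not closed, and let $J$ be the set of blocks meeting $F$. Project

$$
\{\xi\in\Xi:\xi_{ij}\ge0\text{ whenever } i\in J,\ (i,j)\notin F\}
$$

onto the blocks outside $J$. By B-stationarity the projection covers every selection of those blocks. Proposition 2.4 therefore gives a multiplier $\xi$ in the displayed set whose negative components outside $J$ lie in a set $R$ of blocks, disjoint from $J$, with $\sum_{i\in R}(|A_i|-1)\le k$.

Branch on all blocks in $R$. This adds at most $k$ to the depth and replaces $F$ by $\prod_{i\in R}|A_i|\le2^k$ leaves.

Suppose a leaf $F^*$ is still not closed after $k$ rounds, and take $H\subseteq A\setminus F^*$ from Lemma 2.2. A selection disjoint from $H$ would not be covered, so $H$ contains a whole block. That block has at least two indices and has not been branched on along the path to $F^*$.

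The set $H$ also meets $N(\xi)$ for the multiplier $\xi$ of each round on this path. It cannot do so in a block of $J$, since there $N(\xi)$ is contained in $F\subseteq F^*$. So $H$ meets a block of each of the $k$ disjoint sets $R$. This gives $|H|\ge k+2$, a contradiction. ∎

**3.2. A game for lower bounds.** We use the following form of the game in [19]. Starting from $F=\emptyset$, a *brancher* repeatedly names a block disjoint from $F$. A *delayer* then either chooses the index of that block to be added to $F$, or leaves the choice to the brancher and scores one point.

We say that the problem has *delay* $D$ if the delayer has a strategy under which its score is at least $D$ whenever the current node is closed.

**Lemma 3.2** (see [19]). *If the problem has delay $D$, every branching certificate has at least $2^D$ leaves.*

*Proof.* Let the brancher follow the certificate and, whenever given the choice, move to a child with the fewest leaves below it. Each point scored at least halves the number of leaves below the current node. Play ends at a closed leaf, after at least $D$ points. ∎

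## 4. A superexponential lower bound for branching

From now on all blocks have two indices, written $a$ and $\bar a$. For a set $T$ of indices put $\bar T=\{\bar a:a\in T\}$. Partial selections $T$ and $F$ are *compatible* if $\bar T\cap F=\emptyset$.

By an *instance* we mean the following LPEC, considered at $z=0$:

$$
\min\ c^\top z\quad\text{subject to}\quad Wz=0,\qquad \min\{z_a,z_{\bar a}\}=0\ \text{ for each block}.
\tag{4.1}
$$

Here $c$ and $W$ are integral, $W$ has $d$ rows, and each variable belongs to exactly one block. With $W_a$ denoting a column of $W$, the multipliers are

$$
\xi_a(\mu)=c_a+W_a^\top\mu,\qquad \mu\in\mathbb R^d .
$$

In particular $k\le d$. We will specify instances by listing these affine functions.

An instance has *radius* $\rho$ if every selection is covered by some $\xi(\mu)$ with $\|\mu\|_\infty\le\rho$. The origin is then B-stationary and, as the feasible set is a cone, globally optimal. The instance has *height* $C$ if $|c_a|+\|W_a\|_1\le C$ for every $a$.

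**4.1. A family of incompatible partial selections.** Fix an integer $q\ge2$ and put

$$
\beta=\lceil\log_2(q^2+2)\rceil+1,\qquad s=q^2\beta,\qquad w=(2q-1)\beta .
$$

We need partial selections that are short and pairwise incompatible, yet slow to tell apart. The construction and the strategy below adapt those of [8].

**Lemma 4.1.** *On $s$ blocks there is a family $\mathcal T$ of partial selections, each of size $w$, with the following properties.*

(i) *No two distinct members of $\mathcal T$ are compatible.*

(ii) *$q^q\le|\mathcal T|\le(4q^2)^q$.*

(iii) *The delayer has a strategy on these blocks under which the current partial selection is always compatible with some member of $\mathcal T$, and with at least two members while the score is less than $q^2$.*

*Proof.* Arrange the blocks in a $q\times q$ array of *cells*, with $\beta$ blocks in each cell. A choice of one index from each block of a cell is read as a word in $\{0,1\}^\beta$.

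There are $q^2+2$ *symbols*: "blank", "stop", and the names of the cells. Encode each symbol by two words that are bitwise complements of each other, using disjoint pairs for different symbols. This is possible because $2^{\beta-1}\ge q^2+2$.

To form a member of $\mathcal T$, choose a sequence of cells $e_1,\dots,e_q$ with one cell in each column, the columns coming in any order. Give $e_1$ the symbol "stop", and for $t>1$ give $e_t$ the name of $e_{t-1}$. Give "blank" to the other $q-1$ cells in the column of $e_q$. Finally choose, in each of these $2q-1$ cells, one of the two words for its symbol. The resulting partial selection has size $w$.

(i) Let $T$ and $T'$ be compatible members, with sequences $(e_t)$ and $(e'_t)$. They assign the same word to any cell that both specify. Some cell $e'_t$ lies in the column of $e_q$, and it is not blank in $T'$. But $T$ specifies that entire column, with $e_q$ as its only nonblank cell. Hence $e'_t=e_q$.

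Following the names from this cell gives the same cells in $T$ and in $T'$. We reach "stop" after $q-1$ steps in $T$ and after $t-1$ steps in $T'$. So $t=q$ and the sequences coincide. Thus $T$ and $T'$ specify the same cells, and $T=T'$.

(ii) The argument for (i) shows that a member determines its sequence. Therefore $|\mathcal T|=q!\,q^q\,2^{2q-1}$.

(iii) Call a cell *touched* once one of its blocks has been named. When a cell is first touched, the delayer gives it a symbol:

- If its column still contains an untouched cell, the symbol is "blank".
- Otherwise the symbol is the name of the cell that most recently received a nonblank symbol, or "stop" if there is no such cell.

The delayer lets the brancher choose the index in this first block, and scores a point. Exactly one of the two words for the symbol agrees with that choice. The delayer uses this word for all later blocks of the cell. The score is thus the number of touched cells.

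Once every cell has been touched, the words chosen contain a member of $\mathcal T$. Its sequence consists of the nonblank cells in the order in which they were touched. This member is compatible with the current partial selection.

If some cells are untouched, imagine touching them in any order and continuing the strategy. This again yields a compatible member. Its cell $e_q$ is the last one touched, so it is untouched at present. Either of the two words can be used there, which gives two compatible members. ∎

**4.2. Reusing the equations.** The next lemma is the main step. It increases the delay by $q^2$ at the cost of only $2w=O(q\log q)$ equations.

**Lemma 4.2.** *Suppose an instance has $m$ blocks, $d\ge2s$ equations, radius $\rho$, height $C$, and delay $D\ge q^2$, where $\rho$ and $C$ are positive integers. Then there is an instance with*

$$
s+|\mathcal T|\,m\ \text{ blocks},\qquad d+2w\ \text{ equations},\qquad \text{delay }D+q^2,
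$$

*radius $4w\rho$, and height $C(1+\rho+3w)$.*

*Proof.* Let $\xi_a:\mathbb R^d\to\mathbb R$ be the functions of the given instance. The new instance consists of $s$ *control* blocks, which carry the family $\mathcal T$, together with one copy of the given blocks for each $T\in\mathcal T$.

Label $2s$ of the coordinates of $\mu\in\mathbb R^{d+2w}$ by the control indices. For $T\in\mathcal T$, let $\pi_T(\mu)\in\mathbb R^d$ be obtained from $\mu$ by deleting the $2w$ coordinates in $T\cup\bar T$ and subtracting $\rho$ from each remaining coordinate. Put

$$
\gamma_T(\mu)=-\sum_{a\in\bar T}\mu_a .
$$

The functions of the new instance are

$$
\begin{aligned}
\xi'_a(\mu)&=\mu_a &&\text{for each control index }a,\\
\xi'_{T,a}(\mu)&=\xi_a(\pi_T(\mu))+3C\,\gamma_T(\mu) &&\text{for each index }a\text{ of copy }T.
\end{aligned}
\tag{4.2}
$$

Their coefficients are integers, and the claims about blocks, equations and height follow directly.

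*The radius.* We first record that

$$
\|\mu\|_\infty\le4w\rho\ \text{ and }\ \gamma_T(\mu)\ge2w\rho
\quad\Longrightarrow\quad \xi'_{T,a}(\mu)\ge0\quad\forall a. \tag{4.3}
$$

Indeed $\|\pi_T(\mu)\|_\infty\le5w\rho$, so the first term of $\xi'_{T,a}(\mu)$ is at least $-5Cw\rho$. The second term is at least $6Cw\rho$.

Take a selection of the new instance, with control part $\sigma$ and part $\sigma_T$ in copy $T$.

Suppose first that $\sigma$ contains no member of $\mathcal T$. Set $\mu_a=-4w\rho$ for $a\in\sigma$, and set all other coordinates to zero. Each $\bar T$ meets $\sigma$, so $\gamma_T(\mu)\ge4w\rho$ for every $T$. By (4.3) we have $N(\xi'(\mu))=\sigma$, and the selection is covered.

Now suppose that $\sigma$ contains $T\in\mathcal T$. Choose $u$ with $\|u\|_\infty\le\rho$ such that $\xi(u)$ covers $\sigma_T$. Define $\mu$ by

$$
\mu_a=-4w\rho\quad(a\in T),\qquad \mu_a=0\quad(a\in\bar T),\qquad \pi_T(\mu)=u .
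$$

All coordinates outside $T$ lie in $[0,2\rho]$. Thus the negative control components lie in $T\subseteq\sigma$. Since $\gamma_T(\mu)=0$, the components in copy $T$ equal $\xi(u)$ and cover $\sigma_T$.

For any other $T'\in\mathcal T$, Lemma 4.1(i) shows that $\overline{T'}$ meets $T$. Hence

$$
\gamma_{T'}(\mu)\ge4w\rho-2\rho(w-1)\ge2w\rho ,
$$

and all components in copy $T'$ are nonnegative by (4.3). The selection is again covered. In both cases $\|\mu\|_\infty\le4w\rho$.

*The delay.* Consider a closed node of the new instance, with control part $F$ and part $F_T$ in copy $T$. We claim that

$$
T\text{ compatible with }F\quad\Longrightarrow\quad F_T\text{ is closed in the given instance}. \tag{4.4}
$$

By (3.1), some $\xi'(\mu)$ covers the node. If $\bar T\cap F=\emptyset$, then $\mu_a\ge0$ for $a\in\bar T$, so $\gamma_T(\mu)\le0$. For each $a\notin F_T$ we obtain

$$
\xi_a(\pi_T(\mu))=\xi'_{T,a}(\mu)-3C\,\gamma_T(\mu)\ge0 .
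$$

Thus $\xi(\pi_T(\mu))$ covers $F_T$, which proves (4.4).

The delayer plays the strategy of Lemma 4.1(iii) on the control blocks. In each copy it separately plays the strategy for the given instance. At a closed node, (4.4) shows that it has scored at least $D$ points in every copy $T$ compatible with $F$.

If it has scored $q^2$ points on the control blocks, there is at least one such copy, and the total is at least $D+q^2$. Otherwise there are at least two such copies, and the total is at least $2D\ge D+q^2$. ∎

The saving comes from the map $\pi_T$. Copy $T$ uses as its own the coordinates of all control blocks that $T$ does not mention, even though the brancher may already have spent many steps on those blocks.

**Theorem 4.3.** *For every $q\ge2$ there is an LPEC of the form (4.1) such that:*

(i) *it has $d=\Theta(q^2\log q)$ equations, $2^{\Theta(d)}$ variables, and integer coefficients of $O(d)$ bits;*

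(ii) *the origin is B-stationary and globally optimal, and its multiplier set has dimension at most $d$;*

(iii) *every branching certificate at the origin has at least*

$$
2^{q^3}=2^{\Omega\left((d/\log d)^{3/2}\right)}
$$

*leaves.*

*Proof.* Start with $q^2$ blocks and the following functions on $\mathbb R^{2s}$:

$$
\xi_{i1}(\mu)=\mu_i-1,\qquad \xi_{i2}(\mu)=-\mu_i-1,\qquad i=1,\dots,q^2 .
$$

This instance has radius $1$ and height $2$. As in Example 2.7, a node is closed only if it meets every block. By always leaving the choice to the brancher, the delayer achieves delay $q^2$.

Apply Lemma 4.2 a total of $q-1$ times. The resulting instance has delay $q^3$, finite radius, and

$$
d=2s+2w(q-1)=\Theta(q^2\log q)
$$

equations. This proves (ii), and Lemma 3.2 gives (iii).

The number of blocks lies between $|\mathcal T|^{q-1}$ and $qs|\mathcal T|^{q-1}$. By Lemma 4.1(ii) it is $2^{\Theta(q^2\log q)}$. The radius never exceeds $(4w)^q$, so each step multiplies the height by $2^{O(q\log q)}$. The final height is $2^{O(q^2\log q)}$, which completes (i). ∎

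**Corollary 4.4.** *Let $L$ be the encoding length of the LPEC in Theorem 4.3. The procedure of Proposition 2.10 computes a multiplier certificate at the origin in time polynomial in $L$. Every branching certificate has $L^{\Omega(q/\log q)}$ leaves.*

*Proof.* We have $\log L=\Theta(d)=\Theta(q^2\log q)$ and $k\le d$. Hence $4^{k+o(k)}$ is polynomial in $L$, while $2^{q^3}=L^{\Omega(q/\log q)}$. ∎

## 5. Conclusion

The signs of multipliers remain an adequate test of B-stationarity when the MPEC-LICQ fails. One multiplier is replaced by at most $\binom{2k}{k}$, a number that depends on the dimension of the multiplier set and not on how many pieces meet at the point. Branch-and-bound without cuts cannot match this. On the instances of section 4 it must close superpolynomially many leaves, although polynomially many multipliers account for all the pieces. This gives a reason for methods that verify B-stationarity to store multipliers and apply them across pieces.

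Two gaps remain. The worst-case size of a smallest multiplier certificate lies between $2^k$ and $\binom{2k}{k}$. The worst-case logarithm of the size of a smallest branching certificate lies between $\Omega((k/\log k)^{3/2})$ and $k^2$. We have not determined either quantity exactly. Our results also concern the work done at a given feasible point, and we have not studied how to maintain a certificate along a sequence of trust-region iterates.
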